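# Optimal Deadlines under Half-Duplex Constraint in Wireless Mesh Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how short an end-to-end deadline can be guaranteed in a wireless mesh network whose nodes may use many links at once but must either transmit or receive in each slot. For $N$ nodes and flows spanning at most $d$ hops, the worst-case answer is shown to be $\Theta(d+\sqrt{d\log N})$ slots. Coloring-based frames give $O(d\log N)$, and the best guarantee possible with shortest-path routing is $\Theta(d+\log N)$. The upper bound is attained by a cluster-and-bridge mode scheduling (CBMS) method, in which one periodic, traffic-independent frame serves all node pairs, distances and release times. The lower bound holds for every scheduler, even with unlimited subcarriers and power. For given routes of at most $L$ hops, a deadline of order $L+\sqrt{L\log N}$ is further met while the average load of each link grows by an arbitrarily small constant fraction. Finally, shorter deadlines are analyzed. With deadline $\tau=d$, the worst-case fraction of timely packets is exactly $2^{-(d+1)}$. As $\tau/d$ grows, the worst-case fraction of late packets is $2^{-(1+o(1))\tau}$.

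**Keywords:** half-duplex, wireless mesh networks, deadline, scheduling, relaying

## 1 Introduction

Real-time applications need their packets to cross several wireless hops before a deadline. Wang and Wang [1] schedule such traffic in a mesh network with orthogonal frequency division multiplexing (OFDM), where each packet chooses its next hop, subcarriers and power. Their network model makes every node half-duplex. Their optimization problem, however, limits only the average use of subcarriers and power, and contains no half-duplex constraint.

This constraint cannot be removed by adding bandwidth. A node with any number of subcarriers still has one mode per slot, and all packets entering or leaving the node share that mode. In a bipartite network, such as a tree or a square grid, the two sides can alternate, so a $d$-hop packet needs at most $d+1$ slots. It is natural to ask what deadline can be promised in a general mesh.

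This paper determines the answer up to a constant factor. Detours turn out to be essential. A dense region needs many slots to activate all of its links, but it can be crossed quickly on a tree. The proposed CBMS method uses trees inside random clusters and a small set of bridges between them. The contributions are listed below.

- Every network is shown to have one frame of $O(\log N)$ slots that delivers each packet within $O(d+\sqrt{d\log N})$ slots, for all distances $d$ simultaneously. A matching lower bound is proved for all $1\le d<N$.
- Given routes of at most $L$ hops are served within $O(L+\sqrt{L\log N}+\log(1/\epsilon))$ slots, while the average load of each link grows by at most a factor $1+\epsilon$.
- The worst-case loss of timely throughput is found exactly when the deadline has no slack, and its exponent is found when the slack is large.

Section 2 reviews earlier work, and Section 3 formulates the problem. Section 4 reduces it to two scheduling tasks, from which Section 5 builds the CBMS method. Section 6 states its optimality, Section 7 treats shorter deadlines and comparisons, and Section 8 concludes. The proofs are in the appendices.

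## 2 Related Work

The relevant literature covers deadline scheduling, half-duplex scheduling and graph algorithms.

In deadline scheduling, Singh and Kumar [2] decompose throughput maximization into single-packet problems, assuming that nodes can transmit and receive simultaneously. This decomposition is extended to interference in [1]. Tsanikidis and Ghaderi [3] handle strict link capacities, and Jones and Modiano [4] derive hard deadline guarantees from link inter-scheduling times. These works do not determine the delay caused by duplexing alone.

In half-duplex scheduling, the model used here is known as the multi-transmit-receive model. Raman and Chebrolu [5] alternate the two sides of a bipartite network. In a network with chromatic number $\chi$, Sperner's theorem shows that about $\log_2\chi$ slots or sub-bands are necessary and sufficient to activate every link in both directions [6]. This yields a deadline of $O(d\log\chi)$. Guo and Zhang [7] use random on-off masks, from which a deadline of $O(d+\log N)$ follows by a union bound. The closest work is that of Wang et al. [8], who reduce end-to-end delay by joint routing and slot ordering and evaluate their algorithms numerically. However, the optimal worst-case deadline does not appear to have been determined.

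In graph algorithms, Mertzios et al. [9] minimize the stretch of a periodic temporal graph in which every edge appears once per period, which is a different constraint. Several tools are borrowed in this paper:

- Clustering by exponential shifts is due to Miller, Peng and Xu [10]. Lemma 2 is the known estimate from [11] and is reproved for completeness.
- The local lemma [12] was applied to packet scheduling by Leighton, Maggs and Rao [13].
- The increasing heights in Lemma 4 resemble the labels in Elkin's streaming spanner [14]. The passage from link prices to link loads follows the duality used by Räcke [15].
- The lower bound builds on Erdős's idea of combining large girth with large chromatic number [16], and it uses Morgenstern's graphs [17].

## 3 Network Model and Problem Formulation

### 3.1 Network Model

The network is a connected undirected graph $G=(\mathcal V,\mathcal L)$ with $N\ge2$ nodes and hop distance $\operatorname{dist}$. A *mode schedule* specifies a set $T_t\subseteq\mathcal V$ of transmitters for each slot $t$, and the other nodes receive. In slot $t$, a packet either waits or crosses one link from a node in $T_t$ to a node outside $T_t$. A packet released in slot $t$ with deadline $\tau$ may use slots $t,\dots,t+\tau-1$.

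To isolate the effect of duplexing, links are assumed to be reliable, and no per-slot limit is placed on the number of packets. Time-average budgets for subcarriers and power, as in the optimization problem of [1], are treated in Section 6.2.

### 3.2 Deadline Minimization Problem

Let $\tau^*(N,d)$ be the least $\tau$ with the following property. Every $N$-node network has a mode schedule under which any packet between nodes at distance at most $d$, released in any slot, can be delivered within $\tau$ slots.

For shorter deadlines, consider a network of any size and a finite nonempty set of flows. Each flow releases one packet per slot between two nodes at distance $d$. The *miss ratio* of this instance is the infimum, over schedules, of the upper limiting fraction of late packets. Let $\mu(d,\tau)$ be its supremum over all instances.

## 4 Problem Decomposition

A *round* with cut $S\subseteq\mathcal V$ consists of two slots with transmitter sets $S$ and $\mathcal V\setminus S$. It *serves* each link with exactly one end in $S$, so that the link can be crossed in either direction. A *lane* is a sequence of rounds. A walk is *completed* when its links have been served in order, in distinct rounds.

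Two lanes can be run together by alternating their rounds. If a walk is completed within $x$ rounds from every starting round of one lane, it then takes at most $4(x+1)$ slots. Two kinds of task can therefore be scheduled separately.

The first task is to serve a sparse set of links. Suppose each node contributes at most $p$ of its incident links to a graph $H$. Every subgraph of $H$ then has a node of degree at most $2p$, so $H$ has a proper coloring with $2p+1$ colors. Taking one cut for each binary digit of the color,

$$\lceil\log_2(2p+1)\rceil\ \text{rounds serve all links of }H.\tag{1}$$

The second task is to complete a family of paths. Under independent uniformly random cuts, the next link of a path is served with probability $1/2$ in each round. For a path of at most $r$ hops, Hoeffding's inequality gives

$$\Pr[\text{not completed in }32r\text{ rounds}]\le\Pr[\mathrm{Bin}(32r,\tfrac12)<r]\le e^{-14r}.\tag{2}$$

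If the paths do not overlap too much, all failures can be avoided. The result is derived in Appendix A.

**Lemma 1** Let $r_0\ge1$ be an integer, and consider a finite list of paths with integer labels in $[r_0,r_0^2]$. Suppose a path labelled $r$ has at most $r$ hops, and each node lies on at most $2^r$ paths labelled $r$. For every integer $M$ that is at least $32$ times the largest label, there is a lane of period $M$ in which each path labelled $r$ is completed within $32r$ rounds from every starting round. It can be found in expected polynomial time.

It remains to route every packet through structures of these two kinds.

## 5 Scheme and Algorithms in CBMS Method

### 5.1 Cluster Formation

Let $\Lambda=4^s$ be the least power of four that is at least $5\ln N$. Each node $a$ draws an independent exponential shift $\delta_a$ with mean one, so that $\Pr[\delta_a>\Lambda]\le N^{-5}$.

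For $\beta>0$ and a spanning subgraph $G'$, the *score* of $a$ at $w$ is $\delta_a-\beta\operatorname{dist}_{G'}(a,w)$. Few nodes come close to the best score, as shown in Appendix A.

**Lemma 2** Fix $G'$, $\beta$, $w$, $c\ge0$ and $R\ge\sqrt\Lambda$. With probability at least $1-N^{-5}$, at most $e^{R+c}$ nodes have a score at $w$ within $c$ of the maximum.

Scale $i\in\{0,\dots,s\}$ is responsible for distances up to $4^i$. Define

$$\beta_i=2^{s-i},\qquad R_i=2^{s+i}=\frac{\Lambda}{\beta_i}=\beta_i4^i,\qquad g_i(v)=\max_a\{\delta_a-\beta_i\operatorname{dist}(a,v)\}.$$

The maximizer is almost surely unique and is called the *center* of $v$. Its distance from $v$ is the *depth* $\rho_i(v)$. Nodes with the same center form a *cluster*.

If $\rho_i(v)>0$, the *parent* of $v$ is the next node on a shortest path to the center. This step raises the score of the center by $\beta_i$, and it raises no score by more. The parent therefore has the same center, so each cluster is spanned by a tree. When all shifts are at most $\Lambda$, the inequality $g_i(v)\ge\delta_v\ge0$ gives $\rho_i(v)\le R_i$.

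### 5.2 Tree Lane and Bridge Lane

A node may have a different parent at each scale, so a direct use of (1) would cost about $\log s$ rounds per hop. Because all scales use the same shifts, however, a node cannot be deep in many trees. Serving deep links more often than shallow ones gives a constant average cost per hop. The details are in Appendix B.

**Lemma 3** Suppose all shifts are at most $\Lambda$. There is a lane of period $512\Lambda$ in which, at every scale $i$, the tree path between any node and its center is completed within $142R_i$ rounds, in either direction and from every starting round.

Packets move between clusters on *bridges*. The construction is summarized in Algorithm 1.

> **Algorithm 1: CBMS frame construction**
>
> 1. Draw shifts until all are at most $\Lambda$ and, for every node $w$ and scale $i$, at most $e^{3R_i}$ nodes have a score at $w$ of at least $g_i(w)-2R_i$.
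> 2. Form the clusters at every scale, and build the tree lane of Lemma 3.
> 3. For each ordered pair of distinct scale-$i$ clusters within distance $4^i$, choose one bridge, namely a path of at most $4^i$ hops from the first cluster to the second. Label it $9R_i$.
> 4. Build the bridge lane by Lemma 1 with $M=512\Lambda$, and alternate the two lanes.

At run time, each node only repeats its own sequence of modes.

### 5.3 Detours under Link Prices

Algorithm 1 may concentrate traffic near the centers. To control the load, a second construction keeps each detour on links that are no more expensive than the most expensive link of the route it replaces.

Let $\mathcal P$ be a finite set of routes, each a path with between $1$ and $L$ hops. Put

$$R=\lceil\sqrt{L\Lambda}\rceil,\qquad r=L+15R.\tag{3}$$

Given an ordering of the links, let $G_j$ be the spanning subgraph formed by the first $j$ links. The *index* $j(P)$ of a route is the least $j$ with $P\subseteq G_j$. The following lemma is proved in Appendix D.

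**Lemma 4** For every ordering, there are a lane and walks $W_P$, $P\in\mathcal P$, with the following properties. Each $W_P$ has the same source and destination as $P$, has at most $r$ hops, and lies in $G_{j(P)}$. It is completed within $O(r)$ rounds from every starting round.

## 6 Optimality of the Deadline

All constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

### 6.1 Without Resource Budgets

The guarantee of Algorithm 1 is derived in Appendix B.

**Theorem 1** Every $N$-node network has a mode schedule of period $O(\log N)$ under which, simultaneously for all $d\ge1$, every packet between nodes at distance $d$ is delivered within

$$O\big(d+\sqrt{d\log N}\big)$$

slots of its release. Algorithm 1 finds the schedule in expected polynomial time.

The converse is derived in Appendix C. It holds for every choice of modes, so it also covers centralized schedulers that know the traffic in advance.

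**Theorem 2** Let $d,\tau$ be integers with $1\le d\le\tau\le\frac1{12}\sqrt{d\log_2N}$. There are an $N$-node network and a nonempty set of flows at distance $d$ with the following property. For every choice of modes in $\tau$ consecutive slots, at least a fraction $2^{-\tau-6d}$ of the flows cannot deliver a packet within these slots.

A line network shows that $\tau^*(N,d)\ge d$ for $d<N$. Theorem 2 then gives $\tau^*(N,d)>\frac1{12}\sqrt{d\log_2N}$. Together with Theorem 1,

$$\tau^*(N,d)=\Theta\big(d+\sqrt{d\log N}\big)\qquad\text{for all }1\le d<N.\tag{4}$$

### 6.2 With Resource Budgets

Suppose packets arrive on route $P\in\mathcal P$ at mean rate $x_P$ per slot. The routes may, for example, be those of a policy computed without the half-duplex constraint. Let $X_l=\sum_{P\ni l}x_P$ be the load of link $l$, counting both directions. The next result is derived in Appendix D.

**Theorem 3** For every $\epsilon\in(0,1)$, there are a randomized mode schedule and routing rule, drawn in advance and independently of the arrivals, that deliver every packet with certainty within

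$$O\big(L+\sqrt{L\log N}+\log(1/\epsilon)\big)$$

slots. Each packet takes either its own route or a detour. The detours add a mean load of at most $\epsilon X_l$ to each link $l$.

Consider a time-average budget that charges each transmission a nonnegative amount depending on its link and direction. Examples are the power of a node and the subcarriers of a fixed interference field. Suppose the given traffic meets the budget, and the same traffic with all directions reversed would use $\kappa$ times the budget. The schedule of Theorem 3 then uses at most $1+(1+\kappa)\epsilon$ times the budget.

By (4), the deadline in Theorem 3 has the optimal worst-case order whenever $L<N$ and $\log(1/\epsilon)=O(L+\sqrt{L\log N})$.

## 7 Performance Evaluations

The evaluations in this section are analytical.

### 7.1 Performance under Shorter Deadlines

The worst-case miss ratio is derived in Appendix E.

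**Theorem 4** For every $d\ge1$,

$$1-\mu(d,d)=2^{-(d+1)}.$$

Moreover, $\mu(d,\tau)=2^{-(1+o(1))\tau}$ as $\tau/d\to\infty$.

Hence a model that omits duplexing can overestimate timely throughput by a factor arbitrarily close to $2^{d+1}$, however many subcarriers are available.

For a given $N$, Theorems 1, 2 and 4 describe an abrupt change. The worst miss ratio is $2^{-(1+o(1))\tau}$ throughout $d\ll\tau\le\frac1{12}\sqrt{d\log_2N}$. Within a constant factor beyond this range, it is exactly zero.

### 7.2 Comparisons with Existing Methods

| Method | Routing | Worst-case deadline |
|---|---|---|
| Coloring-based frame [6] | shortest paths | $O(d\log N)$ |
| Random masks [7] | shortest paths | $O(d+\log N)$ |
| Best schedule without detours | shortest paths | $\Theta(d+\log N)$ |
| CBMS | with detours | $\Theta(d+\sqrt{d\log N})$ |

For the second row, take $r=d+\lceil\ln N\rceil$ and a random lane of period $32r$. By (2), the probability that some pair fails from some starting round is at most $32rN^2e^{-14r}<1$.

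For the third row, consider the complete graph. In fewer than $\log_2N$ slots, two nodes have identical modes throughout and cannot use their direct link. The line network supplies the term $d$.

The improvement of CBMS is asymptotic, and its constants have not been optimized. Networks of bounded chromatic number already admit a deadline of $O(d)$ by coloring.

## 8 Conclusion

In this paper, the worst-case deadline imposed by half-duplex operation was shown to be $\Theta(d+\sqrt{d\log N})$. One short periodic frame attains it for all distances. For a common bound on the route length, it is also attained with almost no additional average load. Whether both properties can be obtained together is left open. Extensions to unreliable links and to per-slot subcarrier limits also remain to be studied.

## A Proofs of Lemmas 1 and 2

**Lemma 1.** The local lemma is used in the following form [12]. Let finitely many bad events be determined by independent coins, and give each event a weight $x\in(0,1)$. Suppose each event has probability at most $x\prod(1-x')$, where the product is over the other events that share a coin with it. Then some outcome avoids all bad events, and one is found after at most $\sum x/(1-x)$ resamplings in expectation.

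Toss a fair coin for each node and each of the $M$ rounds to decide whether the node is in the cut. For a path labelled $r$ and a starting round, the bad event is that the path is not completed within $32r$ rounds. These rounds use distinct coins, so (2) applies. Give the event weight $e^{-8r}$.

A coin belongs to at most $32r\,2^r$ events with label $r$. Since $2e^{-8}<1/1400$, the total weight of the events containing a given coin is at most

$$\sum_{r\ge r_0}32r\,1400^{-r}\le33r_0\,1400^{-r_0}\le\frac1{40r_0^2}.$$

An event with label $r$ involves at most $32r(r+1)\le64r\,r_0^2$ coins. The events sharing a coin with it therefore have total weight at most $1.6r$, and $\prod(1-x')\ge e^{-3.2r}$. The required condition holds because $e^{-14r}\le e^{-8r}e^{-3.2r}$. ∎

**Lemma 2.** Let $m=\lceil\Lambda e^c\rceil\le(R^2+1)e^c\le e^{R+c}$. If at most $m$ nodes have a finite score, there is nothing to prove.

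Otherwise, condition on the set of the $m$ highest-scoring nodes and on all remaining scores. Let $z$ be the largest remaining score. By memorylessness, the top $m$ scores are independent, and each exceeds $z$ by at least an exponential variable with mean one.

More than $m$ scores lie within $c$ of the maximum only if all the top $m$ scores are at most $z+c$. This has probability at most $(1-e^{-c})^m\le e^{-\Lambda}\le N^{-5}$. ∎

## B Proofs of Lemma 3 and Theorem 1

**Lemma 3.** Extend the definition of $g_i$ to $i=s+1$. Evaluating the scale-$i$ center of $v$ at scale $i+1$ gives

$$g_{i+1}(v)\ge g_i(v)+\tfrac12\beta_i\rho_i(v).$$

All values $g_i(v)$ lie in $[0,\Lambda]$. Summing over $i$ and using $\beta_i=\Lambda/R_i$ yields

$$\sum_{i=0}^s\frac{\rho_i(v)}{R_i}\le2.\tag{5}$$

For $k\ge0$, let $H_k$ contain the link from $v$ to its scale-$i$ parent whenever $\rho_i(v)/R_i\ge2^{-2^k}$. By (5), each node contributes at most $2^{2^k+1}$ links to $H_k$. By (1), a list of $2^k+3$ rounds serves $H_k$. Pad this list to length $2^{k+2}$.

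Run the list cyclically in the rounds $t\equiv2^k\pmod{2^{k+1}}$. These residue classes are disjoint, and each link of $H_k$ is served at least once in any $8\cdot4^k$ consecutive rounds.

Since $R_i\le\Lambda$, it suffices to use $k$ up to the first value with $2^k\ge\log_2\Lambda$. Unused rounds take the empty cut. The period is a power of two not exceeding $32\log_2^2\Lambda\le512\Lambda$, so it divides $512\Lambda$.

A parent link at depth $\rho$ and scale $i$ belongs to some $H_k$ with $2^k\le\max\{1,2\log_2(R_i/\rho)\}$. A tree path to the center has at most one link at each depth. In either direction, the number of rounds it needs is therefore at most

$$\sum_{\rho=1}^{R_i}\Big(8+32\log_2^2\frac{R_i}{\rho}\Big)\le R_i\Big(8+32\int_0^1\log_2^2z\,dz\Big)=R_i\Big(8+\frac{64}{\ln^22}\Big)\le142R_i.\qquad∎$$

**Theorem 1.** Apply Lemma 2 with $R=R_i$ and $c=2R_i$ to every node and scale. As $s\le N$, one draw in Step 1 fails with probability at most $N(s+2)N^{-5}\le1/4$.

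The hypotheses of Lemma 1 are checked next. Let $w$ lie on a scale-$i$ bridge, and let $u$ be an endpoint of the bridge with center $a$. Both the score of $a$ and $g_i$ change by at most $\beta_i$ across a link. Since $\beta_i4^i=R_i$,

$$\delta_a-\beta_i\operatorname{dist}(a,w)\ge g_i(u)-R_i\ge g_i(w)-2R_i.$$

By Step 1, each of the two centers of the bridge has at most $e^{3R_i}$ possible values. Thus $w$ lies on at most $e^{6R_i}\le2^{9R_i}$ bridges of scale $i$.

Each such bridge has at most $4^i\le R_i$ hops. Different scales have different labels, and all labels lie between $r_0=9\sqrt\Lambda$ and $9\Lambda\le r_0^2$. Also $512\Lambda\ge32\cdot9\Lambda$. Lemma 1 therefore completes every scale-$i$ bridge within $288R_i$ rounds.

Consider a packet at distance $d\le\Lambda$. Take the least $i$ with $4^i\ge d$, so that $R_i\le2\sqrt{d\Lambda}$. If its source and destination have the same center, the packet travels through that center.

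Otherwise, their clusters are joined by a bridge. The packet goes to the first center, then to the start of the bridge, across the bridge, to the second center, and finally to its destination. This route consists of four tree paths and one bridge, so it takes $O(R_i)=O(\sqrt{d\log N})$ slots.

If $d>\Lambda$, split a shortest path into $\lceil d/\Lambda\rceil$ pieces of at most $\Lambda$ hops, and route between the ends of each piece as above. The total time is $O(d)$.

The frame has $2048\Lambda=O(\log N)$ slots, and every step takes expected polynomial time. ∎

## C Proof of Theorem 2

The following result of Morgenstern [17] is used. For every power of two $Q\ge2$ and every even $\nu\ge2$, there is a connected $(Q+1)$-regular graph on $n=Q^{3\nu}-Q^\nu$ nodes with girth at least $\frac23\log_Qn$. All its adjacency eigenvalues other than the largest have absolute value at most $2\sqrt Q$.

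**The network.** Set

$$m=\lceil d/2\rceil,\qquad k=\lceil\tau/m\rceil,\qquad q=2^k,\qquad Q=1024q^2,\qquad D=Q+1,$$

and let $\nu\in\{\tau+1,\tau+2\}$ be even. The girth is at least $\frac23(3\nu-1)>2\tau$. Since $\nu\le3\tau$ and $2k+10\le4\tau/d+12\le16\tau/d$,

$$\log_2n\le3\nu(2k+10)\le144\tau^2/d\le\log_2N.$$

Attach a pendant path to obtain exactly $N$ nodes. This creates no new path between the original nodes, and the added nodes are ignored below.

There is one flow for each walk $v_0,\dots,v_d$ that never immediately reverses a link. By the girth bound, this walk is the only path of at most $\tau$ hops between its endpoints. The endpoints are thus at distance $d$. Erasing loops shows that a timely packet must cross the links of the walk in order.

**Blocked flows.** Fix the modes in $\tau$ consecutive slots, and divide these slots into $m$ consecutive blocks of at most $k$ slots. The *type* of a node in a block is its sequence of modes there, so each block has at most $q$ types.

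Call a flow *blocked* if, for each $b=1,\dots,m$, the two ends of hop $2b-1$ have the same type in block $b$. That hop cannot be crossed during block $b$. By induction on $b$, the first $2b-1$ hops cannot be crossed in order by the end of block $b$. A blocked flow therefore misses its deadline.

**Counting.** The *density* of a node set is its size divided by $n$. Let $B$ be the adjacency matrix, and let $A$ have density $\alpha>0$. The eigenvalue bound gives $\|B\mathbf 1_A-\alpha D\mathbf 1\|^2\le4D\alpha n$. Consequently,

$$\text{the nodes with fewer than }\alpha D/2\text{ neighbors in }A\text{ have density at most }\frac{16}{\alpha D}.\tag{6}$$

Let $S_d$ contain all $n$ nodes, and define $S_{d-1},\dots,S_0$ as follows.

- For even $i$, $S_{i-1}$ consists of the nodes with at least $D/4$ neighbors in $S_i$.
- For $i=2b-1$, $S_{i-1}$ consists of the nodes with at least $D/(16q)$ neighbors in $S_i$ of their own type in block $b$.

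It is shown by downward induction that $S_i$ has density at least $1/2$ for even $i$ and at least $3/4$ for odd $i$.

If $i$ is even, (6) shows that the complement of $S_{i-1}$ has density at most $32/D\le1/4$.

If $i$ is odd, partition $S_i$ by type. The parts of density below $1/(8q)$ have total density at most $1/8$. In each other part, (6) shows that the nodes outside $S_{i-1}$ have density at most $128q/D$. These losses total at most $128q^2/D\le1/8$. Hence $S_{i-1}$ has density at least $3/4-1/4=1/2$, which completes the induction.

Now start in $S_0$ and choose each $v_i\in S_i$ among the neighbors specified above. Forbidding a reversal removes at most one choice. At least $D/(32q)$ choices remain at odd hops, and at least $D/8$ remain at even hops. Every resulting flow is blocked.

There are at most $nD^d$ flows in total, and $km\le\tau+m-1$. The blocked fraction is therefore at least

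$$\tfrac12(32q)^{-m}\,8^{-(d-m)}\ge2^{-\tau-3m-3d}\ge2^{-\tau-6d}.\qquad∎$$

## D Proofs of Lemma 4 and Theorem 3

**Lemma 4.** Put $\beta=\sqrt{\Lambda/L}$, so that $\Lambda/\beta=\beta L\le R$ by (3). Write $\operatorname{dist}_j$ for the distance in $G_j$, and let $\gamma_j(w)$ be the maximum score at $w$ in $G_j$.

Fix shifts that are all at most $\Lambda$ and for which the conclusion of Lemma 2, with $c=3R$, holds for every $w$ and every $G_j$. Such shifts exist by a union bound over at most $N^3$ events.

*Chains.* Let $\sigma_a=\lfloor\delta_a/\beta\rfloor$, and define the *height*

$$h_j(v)=\max_a\{\sigma_a-\operatorname{dist}_j(a,v)\}\in\{0,\dots,R\}.$$

The height is nondecreasing in $j$ and changes by at most one across a link of $G_j$. It also satisfies $\beta h_j(v)\ge\gamma_j(v)-\beta$.

A *state* is a pair $(v,h)$ such that $h=h_j(v)$ for some $j$. It is a *root* if $h=\sigma_v$. Otherwise, take the first such $j$, and let $w$ be the next node on a shortest path in $G_j$ from $v$ to a maximizer. Then $h_j(w)=h+1$, and $(w,h+1)$ is declared the parent of $(v,h)$.

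A parent state first appears no later than its child. Hence the chain of parents from $(v,h_j(v))$ stays in $G_j$. It reaches some root $(a,\sigma_a)$ after $\sigma_a-h_j(v)\le R$ hops.

*Detours.* For a route $P$ from $u$ to $v$ with index $j$, let $(a,b)$ be the root nodes reached from $(u,h_j(u))$ and $(v,h_j(v))$. Among all routes with the same pair $(a,b)$, choose one of least index as the bridge $P'$.

The walk $W_P$ follows chains from $u$ to $a$ and from $a$ to the source of $P'$. It then follows $P'$, and continues along chains to $b$ and to $v$. It lies in $G_j$ and has at most $4R+L\le r$ hops.

*Bridge lane.* Let $w$ lie on a bridge of index $j$, and let $u'$ be an endpoint of the bridge with root node $a$. Then

$$\sigma_a-\operatorname{dist}_j(a,w)\ge h_j(u')-L\ge h_j(w)-2L.$$

Let $j^*$ be the last index with $h_{j^*}(w)=h_j(w)$. Distances do not increase with $j$, so

$$\delta_a-\beta\operatorname{dist}_{j^*}(a,w)\ge\beta h_{j^*}(w)-2\beta L\ge\gamma_{j^*}(w)-3R.$$

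For fixed $w$, the index $j^*$ takes at most $R+1$ values. Each root node of the bridge thus has at most $(R+1)e^{4R}\le e^{5R}$ possible values. It follows that $w$ lies on at most $e^{10R}\le2^r$ bridges. Lemma 1, with all labels equal to $r$, completes every bridge within $32r$ rounds.

*Chain lane.* Let $F_h$ consist of the links from states of height $h$ to their parents. Each node contributes at most one link to $F_h$, so two rounds serve $F_h$ by (1). Repeat the sweep

$$F_0,F_1,\dots,F_{R-1},F_{R-1},\dots,F_1,F_0.$$

Any chain is completed in either direction within $6R$ rounds from every starting round. Alternating this lane with the bridge lane completes each $W_P$ within $O(r)$ rounds. ∎

**Theorem 3.** For an ordering $\pi$, let $Y^\pi$ be the vector of link loads obtained by sending all traffic along the walks of Lemma 4, with repeated crossings counted.

Given link prices $y\ge0$, let $\pi$ list the links by increasing price. Every link of $W_P$ then costs at most $\max_{l\in P}y_l$, so

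$$\langle y,Y^\pi\rangle\le r\sum_Px_P\max_{l\in P}y_l\le r\langle y,X\rangle.\tag{7}$$

Some convex combination of the finitely many vectors $Y^\pi$ is therefore at most $rX$ in every coordinate. Indeed, otherwise their convex hull could be strictly separated from $\{Z:Z\le rX\}$. The separating vector would be nonnegative and would contradict (7). Fix the corresponding distribution on orderings.

Let $r'=r+\lceil\ln(1/\epsilon)\rceil$, and divide time into epochs of equal length $O(r')$. An epoch begins with $32r'$ independent uniformly random cuts. It continues with enough rounds of the lane of Lemma 4 to complete all detours, for an ordering drawn independently from the distribution above.

A packet released during one epoch is sent in the next. Its source checks whether the random cuts of that epoch complete its route $P$. If so, the packet follows $P$. If not, it waits at the source and follows $W_P$ in the second part of the epoch. Every packet is thus delivered within two epochs.

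By (2), a packet takes a detour with probability at most $e^{-14r'}\le\epsilon/r$, independently of the ordering. The mean detour load on link $l$ is therefore at most $(\epsilon/r)\,rX_l=\epsilon X_l$. ∎

## E Proof of Theorem 4

**Achievability for $\tau=d$.** Let every node alternate between the two modes with an independent uniform phase. A given shortest path is crossed in $d$ given consecutive slots exactly when its $d+1$ phases take prescribed values. This has probability $2^{-(d+1)}$. Some choice of phases therefore delivers at least this fraction of the packets.

**Converse for $\tau=d$.** Use Morgenstern's graphs with even $\nu>d$ and degree $D\to\infty$, together with the flows of Appendix C. Let $p_t$ be the density of $T_t$. A packet released in slot $t$ is timely only if $v_i\in A_i$ for all $i$, where

$$A_0=T_t,\qquad A_i=T_{t+i}\setminus T_{t+i-1}\quad(0<i<d),\qquad A_d=\mathcal V\setminus T_{t+d-1}.$$

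Let $\alpha_i$ be the density of $A_i$, and let $\Pi_i$ be the coordinate projection onto $A_i$. The fraction of all $d$-hop walks that meet this condition is

$$\tfrac1n\,\mathbf 1^\top\Pi_0(B/D)\Pi_1\cdots(B/D)\Pi_d\mathbf 1.$$

Replacing one factor $B/D$ by $\mathbf 1\mathbf 1^\top/n$ changes this quantity by at most $2/\sqrt D$. Walks containing a reversal form a fraction at most $d/D$ of all walks. The timely fraction is therefore at most $\prod_i\alpha_i+o(1)$ as $D\to\infty$, uniformly over the modes.

For $0<i<d$, we have $\alpha_i\le\min\{1-p_{t+i-1},\,p_{t+i}\}\le\sqrt{(1-p_{t+i-1})p_{t+i}}$. Hence

$$\prod_{i=0}^d\alpha_i\le\sqrt{p_t(1-p_{t+d-1})}\,\prod_{i=0}^{d-1}\sqrt{p_{t+i}(1-p_{t+i})}\le2^{-(d+1)}(1+p_t-p_{t+d-1}).$$

The terms $p_t-p_{t+d-1}$ telescope in the time average. Letting $D\to\infty$ proves that $1-\mu(d,d)=2^{-(d+1)}$.

**Large $\tau/d$.** Theorem 2, with $N$ large enough, gives $\mu(d,\tau)\ge2^{-\tau-6d}$.

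For the upper bound, let $b=2\lceil\sqrt{\tau/d}\,\rceil$ and divide time into blocks of $b$ slots. In each block, every node independently transmits in a uniformly random set of $b/2$ slots. Two distinct sets of equal size are incomparable, so neighbors with distinct sets can communicate in both directions. A packet attempting one hop per block thus fails in a block, conditionally on the past, with probability

$$\theta=\binom{b}{b/2}^{-1}\le(b+1)2^{-b}.$$

Its lifetime contains $K$ complete blocks, where $\tau/b-2\le K\le\tau/b$. It is late only if it fails in more than $K-d$ of them, which has probability at most $2^K\theta^{K-d}$.

As $\tau/d\to\infty$, we have $b\to\infty$ and $(d+2)b=o(\tau)$. The last bound is therefore at most $2^{-(1-o(1))\tau}$. By the ergodic theorem, almost every realization of the schedule has a long-run fraction of late packets that obeys the same bound. ∎
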